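\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cC{\mathcal{C}}
\def\cS{\mathcal{S}}
\def\cI{\mathcal{I}}
\def\sm{\mathsf{m}}
\def\sa{\mathsf{a}}
\def\sfb{\mathsf{b}}
\def\sfc{\mathsf{c}}
\def\sd{\mathsf{d}}
\def\se{\mathsf{e}}
\def\sh{\mathsf{h}}
\def\so{\mathsf{o}}
\def\sfp{\mathsf{p}}
\def\s{\mathsf{s}}
\def\su{\mathsf{u}}
\def\sw{\mathsf{w}}
\def\sz{\mathsf{z}}
\def\rt{\mathrm{t}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\Large\bf The process of eigenvalues and eigenvector-overlaps of\\
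the non-Hermitian matrix-valued Brownian motion\\
is Markov if and only if $N \leq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Esaki, Katori, and Yabuoku derived stochastic differential equations (SDEs)
for the eigenvalues and the eigenvector-overlaps of the $N \times N$
complex non-Hermitian matrix-valued Brownian motion.
We determine how far this system is from being closed.
For every deterministic initial matrix, the joint process is Markov
if and only if $N \leq 3$.
The obstruction is topological: for $N \geq 4$ and almost every matrix,
the number of unitary similarity classes having its eigenvalues and
overlaps is a multiple of four, while transposition accounts for only two.
An auxiliary process restoring the Markov property needs at least
$2^{N(N-3)/2}$ states, and $4^{(N-1)^2}$ states suffice.
The information shared by the past and the future given the present
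is less than $2(N-1)^2$ bits, and it is asymptotically at least $N(N-3)/2$ bits
along an explicit unbounded family of initial matrices.
On the other hand, adding the single real process
$\Tr (M^{\dagger}M)^2$ gives the minimal Markov extension for every $N$,
with rational drift and cross-variations.
The results hold also for the elliptic matrix-valued Brownian motion
with any parameter $\tau \in (-1,1)$.
\end{abstract}

\section{Introduction and Results}
\label{sec:intro}

The eigenvalues of the Hermitian matrix-valued Brownian motion (BM)
form a diffusion process by themselves \cite{Dys62}, so they can be studied
with no reference to the matrix.
For the non-Hermitian matrix-valued BM, the cross-variations of the
eigenvalues are the \textit{eigenvector-overlaps} of Chalker and Mehlig
\cite{CM98}; see \cite{BD20,GW18}.
Any autonomous description must therefore contain the overlaps.
Esaki, Katori, and Yabuoku \cite{EKY} derived
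stochastic differential equations (SDEs) for them, showed that these do not
depend on the normalization of the eigenvectors,
and proposed the coupled equations for eigenvalues and overlaps
as the proper system for the non-Hermitian dynamics.
Their drift terms contain only eigenvalues and overlaps.
Their quadratic variations, as they point out, contain further quantities,
called the \textit{generalized overlaps}.

We ask whether the system can be improved to a closed one by eliminating
these quantities. A count of parameters suggests that it can.
Matrices modulo unitary similarity depend on $N^2+1$ real parameters,
of which the eigenvalues supply $2N$ and the overlaps supply the remaining
$(N-1)^2$. We will see that the elimination is indeed possible for
$N \leq 3$, and locally near a generic matrix for every $N$.
Globally it is impossible for every $N \geq 4$.
We will also identify the missing information and estimate its size.

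\subsection{The matrix-valued BM and associated processes}

Throughout the paper $N \geq 2$ and $\tau \in (-1,1)$.
Let $H^{(1)}$ and $H^{(2)}$ be independent $N \times N$ Hermitian
matrix-valued BMs starting from zero, each normalized by
$\langle dH_{jk}, dH_{\ell m} \rangle_t=\delta_{jm}\delta_{k\ell}\,dt/N$.
For a deterministic complex matrix $M(0)$, put
\begin{equation}
M(t)=M(0)+\sqrt{\tfrac{1+\tau}{2}}\,H^{(1)}(t)
+i\sqrt{\tfrac{1-\tau}{2}}\,H^{(2)}(t), \quad t \geq 0.
\label{eq:M}
\end{equation}
Then
\begin{equation}
\langle dM_{jk}, dM_{\ell m} \rangle_t
=\tau\delta_{jm}\delta_{k\ell}\frac{dt}{N}, \qquad
\langle dM_{jk}, d\overline{M_{\ell m}} \rangle_t
=\delta_{j\ell}\delta_{km}\frac{dt}{N}.
\label{eq:cov}
\end{equation}
The case $\tau=0$ is the non-Hermitian matrix-valued BM of \cite{EKY}.
The general case is the elliptic process of \cite{Yab20}, whose overlap
dynamics is listed as a future problem in \cite[Section 5]{EKY}.

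A \textit{labeled matrix} is a matrix $\sm$ with simple spectrum together
with an ordering $\lambda=(\lambda_1,\dots,\lambda_N)$ of its eigenvalues.
Matrices with a multiple eigenvalue form a finite union of submanifolds of
real codimension at least two. Since \eqref{eq:M} is a non-degenerate BM
in $\R^{2N^2}$, almost surely $M(t)$ has simple spectrum for all $t>0$
(see also \cite{BD20,Yab20}).
We label its eigenvalues $\Lambda(t)=(\Lambda_j(t))_{j=1}^N$ by one of
two rules:
\begin{description}
\item[(C)] continuously in $t \geq 0$, as in \cite{EKY},
provided that $M(0)$ has simple spectrum;
\item[(L)] in the lexicographic order on $\C \simeq \R^2$ at each $t>0$.
\end{description}
Rule (L) amounts to forgetting the labels and allows any $M(0)$,
including the Ginibre case $M(0)=0$.
Unless otherwise stated, the results hold for both rules and for every
initial matrix that the rule allows.

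\begin{df}
Let $\sfp_j$ be the spectral projection of a labeled matrix $\sm$
for $\lambda_j$. The overlaps and the generalized overlaps are
\[
o_{jk}:=\Tr(\sfp_j\sfp_k^{\dagger}), \qquad
o_{jk\ell m}:=\Tr(\sfp_j\sfp_k^{\dagger}\sfp_{\ell}\sfp_m^{\dagger}).
\]
The overlap matrix $\so=(o_{jk})$ of $M(t)$ is denoted by $\cO(t)$, and
\[
X(t):=(\Lambda(t),\cO(t)), \quad t>0.
\]
\end{df}

These agree with the definitions in \cite{EKY}; see \eqref{eq:o} below.
We call a process \textit{Markov} if, for every $t>0$, its own past and
future are conditionally independent given its value at $t$.
Homogeneity in time is not required.

\subsection{Matrices with the same eigenvalues and overlaps}

For a labeled matrix $\sm$, let $\nu$ be the number of unitary similarity
classes of labeled matrices having the same $\lambda$ and the same $\so$.
It depends only on $\so$ (Section \ref{sec:gram}), and we write
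$\nu=\nu(\so)$. The transpose $\sm^{\rt}$ always has the same $\lambda$
and $\so$. This ambiguity is harmless, because transposition is a symmetry
of the dynamics. Our first result states that for $N \geq 4$ it is almost
never the only ambiguity.

\begin{thm}
\label{thm:count}
For Lebesgue almost every $\sm \in \C^{N^2}$ and any labeling,
$\nu(\so) \leq 4^{(N-1)^2}$ and
\[
\nu(\so)=1 \ \ (N=2), \qquad \nu(\so)=2 \ \ (N=3), \qquad
\nu(\so) \in \{4,8,12,\dots\} \ \ (N \geq 4).
\]
\end{thm}
\noindent (See Section \ref{sec:proof_count} for the proof.)

\begin{rem}
The overlap matrix is the entrywise product of the inverse and the
transpose of the Gram matrix of the eigenvectors. Such products are known
in matrix analysis as \textit{relative gain arrays} \cite{JS86}.
A related reconstruction problem, in which new ambiguities also
appear at size four, is to recover a unitary matrix from the moduli of its
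entries \cite{AMM91}.
For richer data than ours, namely all singular values of $\sm-zI$ for all
$z \in \C$, Fortier Bourque and Ransford \cite{FR09} proved that the
ambiguity is generically finite.
The principle that an involution whose fixed locus has codimension at least
two yields a congruence modulo four appears in the work of Hein, Sottile,
and Zelenko on real Schubert calculus \cite[Lemma 5]{HSZ16}.
We use a smooth version of it. The residue is zero in our case because the
overlap map is proper and not onto.
\end{rem}

\subsection{Failure of the Markov property and the minimal extension}

Let $Q(t)=(Q_{jk}(t))$ be the matrix of diffusion coefficients defined by
\[
\langle d\cO_{jk}, d\cO_{jk} \rangle_t=Q_{jk}(t)\,dt,
\]
where the labels are continued continuously near time $t$.
It is a function of the labeled matrix $M(t)$, given in \eqref{eq:Q} below.

\begin{thm}
\label{thm:markov}
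The process $(X(t))_{t>0}$ is Markov if and only if $N \leq 3$.
If $N \geq 4$, then for every $t>0$, almost surely, the conditional law of
$Q(t)$ given $X(t)$ consists of exactly $\nu(\cO(t))/2 \geq 2$ atoms.
In particular, on no time interval does $X$ satisfy an SDE whose
coefficients are Borel functions of $(t,X(t))$.
\end{thm}

The missing information can be carried by one real number. Put
\[
K(t):=\Tr\big[(M^{\dagger}(t)M(t))^2\big].
\]

\begin{thm}
\label{thm:closure}
Let $N \geq 2$.
\begin{description}
\item[\rm (i)] The process $(X(t),K(t))_{t>0}$ is Markov.
If $N \leq 3$, then $K$ is a polynomial in
$(\Lambda,\overline{\Lambda},\cO)$.
\item[\rm (ii)] Under rule {\rm (C)}, the drifts and the cross-variation
rates of the real and imaginary parts of the components of $(X,K)$ are
given, almost surely for almost every $t$, by rational functions of
$(\Lambda(t),\overline{\Lambda(t)},\cO(t),K(t))$ which depend only on
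$N$ and $\tau$.
\item[\rm (iii)] Let $Y$ be any process, possibly on an enlarged probability
space, such that $(X,Y)$ is Markov. Then for every $t>0$,
$K(t)$ is almost surely a measurable function of $(X(t),Y(t))$.
\end{description}
\end{thm}
\noindent (Both theorems are proved in Sections \ref{sec:proof_markov}
and \ref{sec:proof_rational}.)

\begin{rem}
Bourgade, Cipolloni, and Huang \cite[Proposition 2.10]{BCH24} proved that the
Gaussian field describing the mesoscopic eigenvalue fluctuations of the
non-Hermitian dynamics as $N \to \infty$ is not Markov, and they attribute
its memory to the overlaps. Theorem \ref{thm:markov} shows that, at finite
$N \geq 4$, memory remains even when all the overlaps are observed.
Markov property has been disproved for other spectral processes by showing
that some coefficient of the generator is not a function of the observed
variables. This was done for three consecutive minors of the Hermitian BM
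\cite{ANM14} and for the kinetic Dyson BM \cite{Per21}, and we follow the
same principle.
Here, however, no local computation near a generic matrix can detect the
failure. By Lemma \ref{lem:chart}, $(\lambda,\so)$ are local coordinates
on the unitary similarity classes near almost every matrix, so there all
coefficients are functions of $(\lambda,\so)$.
\end{rem}

\subsection{The size of the memory}

We write $\mathrm{H}(\cdot \mid \cdot)$ for the conditional Shannon entropy
in bits.

\begin{df}
The memory of $X$ at time $t>0$ is the conditional mutual information
\[
\cI(t):=\sup_{U,V}
\big\{\mathrm{H}(U \mid X(t))-\mathrm{H}(U \mid X(t),V)\big\},
\]
where $U$ and $V$ range over the finite-valued measurable functions of
$(X(s))_{0<s \leq t}$ and $(X(s))_{s \geq t}$, respectively.
\end{df}

Let $\nu_*$ be the essential supremum of $\nu(\so)$ over
$\sm \in \C^{N^2}$.

\begin{thm}
\label{thm:memory}
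Let $N \geq 4$.
\begin{description}
\item[\rm (i)] For every initial matrix, the least $r$ for which there is a
$\{1,\dots,r\}$-valued process $Y$ making $(X,Y)$ Markov is $\nu_*/2$, and
\[
2^{N(N-3)/2} \leq \nu_*/2 < 4^{(N-1)^2}.
\]
\item[\rm (ii)] For every initial matrix and every $t>0$,
\ $0<\cI(t)<2(N-1)^2$.
\item[\rm (iii)] Let
\begin{equation}
M_{jk}(0)=R^3 j\,\delta_{jk}+R\,(k-1)\,\delta_{j1},
\quad 1 \leq j,k \leq N.
\label{eq:example}
\end{equation}
Then, for fixed $N$ and $t>0$,
\ $\displaystyle \liminf_{R \to \infty}\cI(t) \geq N(N-3)/2$.
\end{description}
\end{thm}
\noindent (See Section \ref{sec:proof_memory} for the proof.)

\medskip
Thus the supremum of the memory over initial matrices is of exact order
$N^2$, the same order as the number of variables in the system.

Section \ref{sec:prelim} collects facts on deterministic matrices and
maps. In Section \ref{sec:coeff} we compute $Q$ and $K$ and describe the
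conditional law of the matrix given $X(t)$.
The theorems are proved in Section \ref{sec:proofs}, and
Section \ref{sec:future} contains some open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Gram matrices}
\label{sec:gram}

Write a labeled matrix as $\sm=\s\diag(\lambda)\s^{-1}$ and put
$\sa:=\s^{\dagger}\s$. We denote the entries of $\sa^{-1}$ by $a^{-1}_{jk}$.
Since $\s^{-1}\sfp_j\s$ is the $j$-th diagonal matrix unit,
\begin{equation}
o_{jk}=a^{-1}_{jk}a_{kj}=:\omega(\sa)_{jk}, \qquad
o_{jk\ell m}=a^{-1}_{jk}a_{k\ell}a^{-1}_{\ell m}a_{mj}.
\label{eq:o}
\end{equation}
For positive-definite matrices, write $\sfb \approx \sa$ if
$\sfb=\sd^{\dagger}\sa\sd$ with $\sd$ diagonal and invertible.
The matrix $\s$ is unique up to $\s \to \s\sd$, and two invertible matrices
have the same Gram matrix if and only if they differ by a unitary factor on
the left. Hence, for fixed $\lambda$, the unitary similarity classes of
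labeled matrices correspond bijectively to the $\approx$-classes.
Transposition of $\sm$ corresponds to
\[
\sa \mapsto \sa^{\vee}:=(\sa^{-1})^{\rt},
\qquad \text{and} \quad \omega(\sa^{\vee})=\omega(\sa).
\]
The map $\omega$ takes values in the real affine space $\cH$ of Hermitian
matrices with all row sums equal to $1$. For any $\so \in \cH$, we let
$\nu(\so)$ be the number of $\approx$-classes in $\omega^{-1}(\so)$.

Deleting the first row and column identifies $\cH$ with the space of all
Hermitian matrices indexed by $\{2,\dots,N\}$. Thus $\dim\cH=(N-1)^2$.
Let $\cP$ be the set of positive-definite matrices with these indices.
If no $a_{1j}$ vanishes, the class of $\sa$ has a unique representative
\[
\sa(\sfc)=\begin{pmatrix} 1 & \mathbf{1}^{\rt} \\
\mathbf{1} & \sfc+\mathbf{1}\mathbf{1}^{\rt} \end{pmatrix},
\qquad \sfc \in \cP, \quad \mathbf{1}=(1,\dots,1)^{\rt}.
\]
The lower right block of $\sa(\sfc)^{-1}$ is $\sfc^{-1}$, so in these
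coordinates $\omega$ becomes
\begin{equation}
\varphi:\cP \to \cH, \qquad
\varphi(\sfc)_{jk}=c^{-1}_{jk}(c_{kj}+1), \quad 2 \leq j,k \leq N.
\label{eq:phi}
\end{equation}

\subsection{Cross-ratios}

In this subsection $\sa$ is an invertible matrix over any field of
characteristic zero, and \eqref{eq:o} is taken as a definition.
For $j \neq \ell$ and $k \neq m$, put
\[
y_{jk\ell m}(\sa):=o_{jk\ell m}+o_{jm\ell k}, \qquad
\chi_{jk\ell m}(\sa):=\frac{a_{k\ell}a_{mj}}{a_{kj}a_{m\ell}}.
\]
Each of the exchanges $j \leftrightarrow \ell$ and $k \leftrightarrow m$
preserves $y$ and inverts $\chi$. The cross-ratios $\chi$ are unchanged by
scaling rows and columns, and they determine $\sfc$ through
\begin{equation}
c_{m\ell}+1=1/\chi_{11\ell m}(\sa(\sfc)), \quad 2 \leq \ell,m \leq N.
\label{eq:c_chi}
\end{equation}
We call $\sa$ \textit{generic} if $\sa$ and $\sa^{-1}$ have no zero entry
and, when $N \geq 3$,
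$\chi_{jk\ell m}(\sa) \neq \chi_{jk\ell m}(\sa^{\vee})$ for all
$j \neq \ell$, $k \neq m$.

\begin{lem}
\label{lem:rigid}
Let $\sa$ be generic and let $\sfb$ be invertible. Assume that
$\omega(\sfb)=\omega(\sa)$ and $y_{jk\ell m}(\sfb)=y_{jk\ell m}(\sa)$ for
all $j \neq \ell$, $k \neq m$. Then either all cross-ratios of $\sfb$ equal
those of $\sa$, or all of them equal those of $\sa^{\vee}$.
\end{lem}

\begin{proof}
Since $\omega(\sfb)$ has no zero entry, neither has $\sfb$ nor $\sfb^{-1}$.
By \eqref{eq:o},
\[
\chi_{jk\ell m}(\sa)+\chi_{jk\ell m}(\sa^{\vee})
=\frac{y_{jk\ell m}}{o_{jk}o_{\ell m}}, \qquad
\chi_{jk\ell m}(\sa)\,\chi_{jk\ell m}(\sa^{\vee})
=\frac{o_{jm}o_{\ell k}}{o_{jk}o_{\ell m}},
\]
and the same holds for $\sfb$. Thus $\chi_{jk\ell m}(\sfb)$ equals
$\chi_{jk\ell m}(\sa)$ or $\chi_{jk\ell m}(\sa^{\vee})$. Accordingly, we say
that $(\{j,\ell\},\{k,m\})$ has type $\sa$ or type $\sa^{\vee}$.
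For $N=2$ there is only one such pair, and we are done.

For $N \geq 3$ the type is unique by genericity.
If $j,\ell,p$ are distinct, every matrix without zero entries satisfies
\[
\chi_{jk\ell m}\,\chi_{\ell kpm}\,\chi_{pkjm}=1.
\]
Two of these three factors have the same type, and the identity forces the
third to have that type too. Hence the type does not change when one element
of $\{j,\ell\}$ is replaced. The same argument applies to $\{k,m\}$.
Any two pairs are connected by such replacements.
\end{proof}

\begin{lem}
\label{lem:small}
If $N \leq 3$, each $y_{jk\ell m}$ is a polynomial in the entries of
$\omega(\sa)$.
\end{lem}

\begin{proof}
Expanding the product and using \eqref{eq:o} gives
\[
(a_{kj}a_{m\ell}-a_{k\ell}a_{mj})
(a^{-1}_{jk}a^{-1}_{\ell m}-a^{-1}_{jm}a^{-1}_{\ell k})
=o_{jk}o_{\ell m}+o_{jm}o_{\ell k}-y_{jk\ell m}.
\]
For $N=2$ the left side is $1$. For $N=3$, let $p \notin \{j,\ell\}$ and
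$q \notin \{k,m\}$. By Cramer's rule the two minors are
$\pm a^{-1}_{pq}\det\sa$ and $\pm a_{qp}/\det\sa$, with the same sign.
The left side is then $o_{pq}$.
\end{proof}

\subsection{Generic fibers of the overlap map}

We call $\sfc$ generic if $\sa(\sfc)$ is generic. Then we define
$\sfc^{\vee}$ by \eqref{eq:c_chi} with $\sa(\sfc)^{\vee}$ in place of
$\sa(\sfc)$. This is a rational involution, and
$\sa(\sfc^{\vee}) \approx \sa(\sfc)^{\vee}$ for generic $\sfc \in \cP$.

\begin{lem}
\label{lem:chart}
Almost every $\sfc \in \cP$ is generic and is a regular point of $\varphi$.
Images and preimages of null sets under $\varphi$ are null.
For almost every $\so \in \cH$, the fiber $\varphi^{-1}(\so)$ consists of
exactly $\nu(\so) \leq 4^{(N-1)^2}$ points, all generic and regular.
\end{lem}

\begin{proof}
The set $\cP$ is open in a real form of the space of complex matrices.
So a non-zero rational function of $\sfc$ is non-zero almost everywhere on
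$\cP$. For $N \geq 3$, the function
$a_{12}a_{21}a^{\vee}_{11}a^{\vee}_{22}
-a_{11}a_{22}a^{\vee}_{12}a^{\vee}_{21}$ takes the value $-4$ at
\[
\sa=\begin{pmatrix} 1&1&1\\ 1&1&2\\ 1&2&4 \end{pmatrix} \oplus I_{N-3}.
\]
Permuting rows and columns, we see that the generic complex matrices form a
non-empty Zariski open set. This set is invariant under scaling of rows and
columns, so it contains some $\sa(\sfc)$ with $\sfc$ complex, and hence
almost every $\sfc \in \cP$ is generic.

By \eqref{eq:phi}, the differential of $\varphi$ at $\sfc=I$ is minus the
identity. The Jacobian $J\varphi$ is rational, so $\varphi$ is a local
diffeomorphism off a null set. Since $\varphi$ is smooth and the dimensions
are equal, the claim on null sets follows.

Consequently, almost every $\so$ has no zero entry and has only generic
regular preimages. As $\so$ has no zero entry, every class in
$\omega^{-1}(\so)$ contains some $\sa(\sfc)$, so that
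$\nu(\so)=\#\varphi^{-1}(\so)$.
Each regular preimage gives a non-degenerate, hence isolated, complex
solution $(\sfc,\se)=(\sfc,\sfc^{-1})$ of
\[
\sfc\se=I, \qquad e_{jk}(c_{kj}+1)=o_{jk}, \quad 2 \leq j,k \leq N.
\]
These are $2(N-1)^2$ quadratic equations in as many unknowns.
By B\'ezout's inequality they have at most $4^{(N-1)^2}$ isolated solutions.
\end{proof}

Since $\varphi$ is semialgebraic, the points of its finite fibers can be
enumerated by Borel functions of $\so$. We use this without further mention.

\subsection{Convergence in total variation}

The next lemma is a simple case of known results on images of measures
(see \cite{DLS98}).

\begin{lem}
\label{lem:TV}
Let $\mu$ be a finite absolutely continuous measure on an open set
$D \subset \R^n$, and let $F_0:D \to \R^k$ be a $C^1$ submersion.
If measurable maps $F_{\eta}$ converge to $F_0$ in $C^1$ on each compact
subset of $D$ as $\eta \to 0$, then
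$\mu \circ F_{\eta}^{-1} \to \mu \circ F_0^{-1}$ in total variation.
\end{lem}

\begin{proof}
By $L^1$-approximation and a partition of unity, we may assume that $\mu$
has a continuous density compactly supported in a small ball, on which $F_0$,
completed by $n-k$ coordinate functions, has differential close to a fixed
invertible matrix. For small $\eta$, the map $F_{\eta}$ completed in the same
way is also a diffeomorphism on the ball.
The change of variables formula shows that the image densities under the
completed maps converge pointwise. Scheff\'e's lemma gives convergence in
$L^1$, and we integrate out the added coordinates.
\end{proof}

\section{Diffusion coefficients and conditional laws}
\label{sec:coeff}

\subsection{The functions $Q$ and $K$}

First-order perturbation theory \cite{Kato80} gives the differentials
\begin{equation}
d\lambda_j=\Tr(\sfp_j\,d\sm), \qquad
d\sfp_j=\sum_{\ell \neq j}
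\frac{\sfp_j\,d\sm\,\sfp_{\ell}+\sfp_{\ell}\,d\sm\,\sfp_j}
{\lambda_j-\lambda_{\ell}}.
\label{eq:pert}
\end{equation}
Hence
\[
do_{jk}=\Tr(\sz_{jk}\,d\sm)+\overline{\Tr(\sz_{kj}\,d\sm)}, \qquad
\sz_{jk}:=\sum_{\ell \neq j}
\frac{\sfp_{\ell}\sfp_k^{\dagger}\sfp_j+\sfp_j\sfp_k^{\dagger}\sfp_{\ell}}
{\lambda_j-\lambda_{\ell}}.
\]
By It\^o's formula and \eqref{eq:cov},
$NQ_{jk}=2\Tr(\sz_{jk}\sz_{kj}^{\dagger})
+\tau\Tr\sz_{jk}^2+\tau\overline{\Tr\sz_{kj}^2}$.
The projections have rank one, so
$\sfp_j\sfp_k^{\dagger}\sfp_j=o_{jk}\sfp_j$ and
$\sfp_k^{\dagger}\sfp_j\sfp_k^{\dagger}=o_{jk}\sfp_k^{\dagger}$.
Using these relations in the first trace, we obtain
\begin{equation}
Q_{jk}=\frac{2o_{jk}}{N}\sum_{\ell \neq j,\ m \neq k}
\frac{y_{jk\ell m}+2o_{jm}o_{\ell k}}
{(\lambda_j-\lambda_{\ell})(\overline{\lambda_k}-\overline{\lambda_m})}
+\frac{\tau}{N}\Big(\Tr\sz_{jk}^2+\overline{\Tr\sz_{kj}^2}\Big).
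\label{eq:Q}
\end{equation}
For $\tau=0$ this is the formula following Theorem 1.2 of \cite{EKY}.

Next, $\sm=\sum_j\lambda_j\sfp_j$ gives
$K=\sum_{j,k,\ell,m}\lambda_j\overline{\lambda_k}\lambda_{\ell}
\overline{\lambda_m}\,o_{jk\ell m}$.
If $j=\ell$ or $k=m$, then $o_{jk\ell m}$ is a product of two overlaps.
Therefore
\begin{equation}
K=K_0(\lambda,\overline{\lambda},\so)
+2\sum_{j<\ell,\ k<m} y_{jk\ell m}\,
\lambda_j\lambda_{\ell}\overline{\lambda_k}\,\overline{\lambda_m}
\label{eq:K}
\end{equation}
for a polynomial $K_0$.

Unitary conjugation and transposition preserve $K$, the overlaps, and the
covariance \eqref{eq:cov}. So they preserve $Q$ as well.
We may thus regard $Q$ and $K$ as functions of $(\lambda,\sfc)$ which are
invariant under $\sfc \mapsto \sfc^{\vee}$.
The following lemma exploits the fact that the fibers of $\varphi$ do not
depend on $\lambda$.

\begin{lem}
\label{lem:separate}
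For almost every $(\lambda,\so) \in \C^N \times \cH$ and all
$\sfc,\sfc' \in \varphi^{-1}(\so)$,
\[
Q(\lambda,\sfc')=Q(\lambda,\sfc)
\iff K(\lambda,\sfc')=K(\lambda,\sfc)
\iff \sfc' \in \{\sfc,\sfc^{\vee}\}.
\]
\end{lem}

\begin{proof}
The last condition implies the other two.
Fix $\so$ as in Lemma \ref{lem:chart}, and two points $\sfc,\sfc'$ of its
fiber with $\sfc' \notin \{\sfc,\sfc^{\vee}\}$.
By Lemma \ref{lem:rigid} and \eqref{eq:c_chi}, there are $j \neq \ell$ and
$k \neq m$ with
\[
\delta:=y_{jk\ell m}(\sa(\sfc'))-y_{jk\ell m}(\sa(\sfc)) \neq 0.
\]
By \eqref{eq:K}, $K(\lambda,\sfc')-K(\lambda,\sfc)$ is a non-zero polynomial
in $(\lambda,\overline{\lambda})$.
For fixed $\sfc$, the two traces in \eqref{eq:Q} are holomorphic in
$\lambda$, so the terms with $\tau$ are annihilated by
$\partial^2/\partial\lambda_{\ell}\partial\overline{\lambda_m}$. Hence
\[
\frac{\partial^2}{\partial\lambda_{\ell}\,\partial\overline{\lambda_m}}
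\big(Q_{jk}(\lambda,\sfc')-Q_{jk}(\lambda,\sfc)\big)
=\frac{2o_{jk}\,\delta}
{N(\lambda_j-\lambda_{\ell})^2(\overline{\lambda_k}-\overline{\lambda_m})^2}
\neq 0.
\]
Both differences are thus non-zero rational functions of
$(\lambda,\overline{\lambda})$, and they vanish only on a null set of
$\lambda$. The fiber is finite, so Fubini's theorem completes the proof.
\end{proof}

\subsection{The conditional law given $X(t)$}

Let $C(t) \in \cP$ be the coordinate $\sfc$ of the labeled matrix $M(t)$.
It is defined almost surely for each $t>0$.

\begin{lem}
\label{lem:conditional}
For $t>0$, the law of $X(t)$ is absolutely continuous on
$\C^N \times \cH$, and the law of $C(t)$ is equivalent to the Lebesgue
measure on $\cP$. Almost surely, the conditional law of $C(t)$ given $X(t)$
gives positive mass to every point of $\varphi^{-1}(\cO(t))$.
\end{lem}

\begin{proof}
The labeled matrices form an $N!$-fold covering $\cS$ of the set of matrices
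with simple spectrum. It is connected, being the image of the connected set
$\mathrm{GL}_N(\C) \times \{\lambda:\lambda_j \text{ distinct}\}$.
Give $\cS$ the flat metric determined by \eqref{eq:cov}.
Under rule (C), the labeled process is the BM on $\cS$. It has a strictly
positive density at time $t$, as the heat kernel of a connected Riemannian
manifold is strictly positive \cite{Gri09}.
Under rule (L), it has a positive Gaussian density on the lexicographically
ordered part of $\cS$.
Put $W=\C^N$ in the first case, and let $W$ be the set of ordered $\lambda$
in the second.

The map $\sm \mapsto (\lambda,\sfc)$ is defined on an open subset of $\cS$
of full measure. It is a submersion onto
$\{\lambda:\lambda_j \text{ distinct}\} \times \cP$, because every point
lies on one of the smooth sections
\[
(\lambda,\sfc) \mapsto
\su\,\sa(\sfc)^{1/2}\diag(\lambda)\,\sa(\sfc)^{-1/2}\su^{\dagger},
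\quad \su \text{ unitary}.
\]
Under a surjective submersion, a Borel set is null if and only if its
preimage is null. So $(\Lambda(t),C(t))$ has a density $f$ on
$W \times \cP$ which is positive and finite almost everywhere.

By Lemma \ref{lem:chart} and the area formula, $X(t)$ has the density
\[
\sum_{\sfc \in \varphi^{-1}(\so)}\frac{f(\lambda,\sfc)}{|J\varphi(\sfc)|},
\qquad (\lambda,\so) \in W \times \cH,
\]
and the conditional probabilities of the points of the fiber are
proportional to the summands. Since $\mathrm{id} \times \varphi$ maps null
sets to null sets, all summands are positive and finite for almost every
$(\lambda,\so)$.
\end{proof}

\begin{lem}
\label{lem:germ}
For $t>0$, $Q(t)$ is almost surely equal to a measurable function of
$(X(s))_{0<s \leq t}$, and also to one of $(X(s))_{s \geq t}$.
\end{lem}

\begin{proof}
Under rule (C), the sums of squared increments of $\cO_{jk}$ along fine
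partitions of $[t-\delta,t]$ converge in probability to
$\int_{t-\delta}^t Q_{jk}(s)\,ds$. Divide by $\delta$ and let
$\delta \to 0$, using the continuity of $Q$. The same works on
$[t,t+\delta]$.
Under rule (L), the real parts of the eigenvalues are almost surely distinct
at time $t$. So, with probability tending to $1$ as $\delta \to 0$, the
labeling is continuous on $[t-\delta,t+\delta]$, and the argument applies on
that event.
\end{proof}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:count}}
\label{sec:proof_count}

The map $\sm \mapsto \sfc$ is a submersion on a set of full measure.
By Lemma \ref{lem:chart}, a property which holds for almost every
$\so \in \cH$ therefore holds for the overlap matrix of almost every $\sm$.
This gives the upper bound.
For $N \leq 3$, Lemmas \ref{lem:rigid} and \ref{lem:small} show that the
fiber through a generic $\sfc$ is $\{\sfc,\sfc^{\vee}\}$.
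We have $\sfc^{\vee}=\sfc$ for $N=2$ by Cramer's rule, and
$\sfc^{\vee} \neq \sfc$ for $N=3$ by genericity.

Let $N \geq 4$. It remains to show that $4$ divides $\nu(\so)$ for almost
every $\so \in \cH$.

\medskip
\noindent\textit{Step 1: a proper map.}
Let $\cC$ be the manifold of positive-definite $N \times N$ matrices with
unit diagonal. It has real dimension $N(N-1)$.
The torus $T$ of diagonal unitary matrices modulo scalars has dimension $N-1$
and acts on $\cC$ by conjugation. Its orbits correspond to the
$\approx$-classes.
Let $\iota(\sa)=\sd\,\sa^{\vee}\sd$, where the positive diagonal matrix $\sd$
is chosen so that $\iota(\sa) \in \cC$.
Then $\iota^2=\mathrm{id}$ and
$\iota(\su^{\dagger}\sa\su)=\su\,\iota(\sa)\su^{\dagger}$.
So the compact group $\Gamma=T \rtimes \{\mathrm{id},\iota\}$ acts smoothly
on $\cC$ and preserves $\omega$.

On $\cC$ we have $\Tr\sa=N$ and $\Tr\omega(\sa)=\Tr\sa^{-1}>0$.
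A bound on $\Tr\omega(\sa)$ thus confines the eigenvalues of $\sa$ to a
compact subset of $(0,\infty)$. Hence $\omega:\cC \to \cH$ is proper, and
its image misses the open half-space $\{\Tr\so<0\}$.

\medskip
\noindent\textit{Step 2: points with non-trivial stabilizer.}
Suppose that $\su^{\dagger}\sa\su=\sa$ for a non-scalar diagonal unitary
$\su$. Then $\sa$ is block diagonal for some partition of the indices into
two sets, of sizes $p$ and $N-p$ with $0<p<N$. So is $\omega(\sa)$, which
therefore lies in one of finitely many affine subspaces of $\cH$ of dimension
\[
(p-1)^2+(N-p-1)^2 \leq (N-2)^2 \leq \dim\cH-2.
\]

Suppose next that $\sa$ is fixed by an element of $\Gamma \setminus T$.
Then $\sa^{\vee}=\sd^{\dagger}\sa\sd$ with $\sd$ diagonal and invertible.
Choose a diagonal $\se$ with $\se^2=\sd$ and put
$\sfb=\se^{\dagger}\sa\se$. Then
\[
\sfb^{\vee}=(\se^{\dagger})^{-1}\sa^{\vee}\se^{-1}=\sfb.
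\]
The Hermitian matrix $\log\sfb$ is therefore antisymmetric, so
$\sfb=\exp(i\sw)$ with $\sw$ real and antisymmetric.
Thus $\omega(\sa)=\omega(\sfb)$ lies in the image of the smooth map
$\sw \mapsto \omega(\exp(i\sw))$, whose domain has dimension $N(N-1)/2$.
Here we use $N \geq 4$:
\begin{equation}
\dim\cH-\frac{N(N-1)}{2}=\frac{(N-1)(N-2)}{2} \geq 2.
\label{eq:codim}
\end{equation}
This map is proper, since the spectrum of $i\sw$ is symmetric about $0$ and
\[
\Tr\omega(\sfb)=\sum_j b_{jj}^2 \geq \frac{(\Tr\sfb)^2}{N}
\geq \frac{e^{2\|\sw\|}}{N}.
\]
Its image is hence closed.

Let $Z$ be the union of this image and the affine subspaces above.
It is closed, and it is a finite union of smooth images of manifolds of
dimension at most $\dim\cH-2$. So $Z$ is null, and $\cH \setminus Z$ is
connected by transversality.

\medskip
\noindent\textit{Step 3: degree modulo two.}
The group $\Gamma$ acts freely on the open set
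$\omega^{-1}(\cH \setminus Z) \subset \cC$.
The quotient is a smooth manifold without boundary of dimension
$N(N-1)-(N-1)=\dim\cH$, and $\omega$ induces a proper smooth map from it to
$\cH \setminus Z$.
Join two regular values by an embedded arc transverse to this map.
The preimage of the arc is a compact one-dimensional manifold whose boundary
is the union of the two fibers. So all regular fibers have the same parity.
Some of them are empty by Step 1, so all are even.
Finally, each free $\Gamma$-orbit consists of two $T$-orbits.
Hence $4$ divides $\nu(\so)$ for every regular value $\so$, and Sard's
theorem completes the proof. \qed

\subsection{Proofs of Theorem \ref{thm:markov} and
Theorem \ref{thm:closure} (i), (iii)}
\label{sec:proof_markov}

Fix $t>0$. By Lemma \ref{lem:conditional}, $X(t)$ almost surely avoids the
null sets excluded in Lemmas \ref{lem:chart} and \ref{lem:separate}.
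Therefore, up to null events,
\begin{equation}
\sigma(X(t),Q(t))=\sigma(X(t),K(t))
=\sigma\big(\Lambda(t),\{C(t),C(t)^{\vee}\}\big).
\label{eq:sigma}
\end{equation}

Under either rule, the labeled matrix process is Markov, and its transition
law commutes with unitary conjugation and with transposition.
These operations preserve $(X,K)$.
So the conditional expectation of a bounded functional of
$(X(s),K(s))_{s \geq t}$, given $(M(s))_{s \leq t}$, is a function of the
labeled matrix $M(t)$ which is invariant under both operations.
It is thus a function of $\Lambda(t)$ and the unordered pair
$\{C(t),C(t)^{\vee}\}$. By \eqref{eq:sigma} it is a function of
$(X(t),K(t))$, and $(X,K)$ is Markov.
For $N \leq 3$, \eqref{eq:K} and Lemma \ref{lem:small} show that $K$ is a
polynomial in $(\Lambda,\overline{\Lambda},\cO)$, so $X$ itself is Markov.
This proves Theorem \ref{thm:closure} (i).

Suppose that $(X,Y)$ is Markov. By Lemma \ref{lem:germ}, $Q(t)$ is
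conditionally independent of itself given $(X(t),Y(t))$.
So it is almost surely a function of $(X(t),Y(t))$, and by
\eqref{eq:sigma} the same is true of $K(t)$.
This proves Theorem \ref{thm:closure} (iii).

Now let $N \geq 4$. Almost surely, the fiber $\varphi^{-1}(\cO(t))$ splits
into $\nu(\cO(t))/2$ pairs $\{\sfc,\sfc^{\vee}\}$.
Different pairs give different values of $Q$ by Lemma \ref{lem:separate},
and every pair has positive conditional probability by
Lemma \ref{lem:conditional}.
There are at least two pairs by Theorem \ref{thm:count}.
In particular, $Q(t)$ is not a function of $X(t)$.
The preceding paragraph with constant $Y$ shows that $X$ is not Markov.
An SDE with coefficients depending only on $(t,X(t))$ would make $Q(t)$ a
function of $X(t)$ for almost every $t$ in its time interval, so no such SDE
holds. \qed

\subsection{Proof of Theorem \ref{thm:closure} (ii)}
\label{sec:proof_rational}

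Let $\mathcal{A}$ be the algebra of functions on $\cS$ generated by
$\lambda_j$, $(\lambda_j-\lambda_k)^{-1}$ for $j \neq k$, their complex
conjugates, and the traces of words in the $\sfp_j$ and $\sfp_k^{\dagger}$.
It contains the components of $(X,K)$ and their conjugates.
When two factors $dM$ or $dM^{\dagger}$ are contracted by \eqref{eq:cov},
either one trace splits into two or two traces merge into one.
Hence \eqref{eq:pert} shows that the generator $\mathcal{L}$ of $M$ maps
$\mathcal{A}$ into itself. It also commutes with transposition.
The drifts $\mathcal{L}f$ and the cross-variation rates
$\mathcal{L}(fg)-f\mathcal{L}g-g\mathcal{L}f$ in question are thus
transposition-invariant elements of $\mathcal{A}$.

As in \eqref{eq:o}, the trace of any word is a polynomial in the entries of
$\sa$ and $\sa^{-1}$. Treat the entries of $\sfc$, $\lambda$, and
$\mu:=\overline{\lambda}$ as independent indeterminates, and let
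$\mathbb{F}=\C(\sfc)$ be the field of rational functions of $\sfc$.
Our coefficients are then elements of $\mathbb{F}(\lambda,\mu)$ invariant
under $\sfc \mapsto \sfc^{\vee}$.

Let $\mathbb{F}_0 \subset \mathbb{F}$ be the subfield generated by the
overlaps. Since $J\varphi \not\equiv 0$, the extension
$\mathbb{F}/\mathbb{F}_0$ is finite. Let $\mathbb{F}_1$ be its Galois
closure. The Galois group of $\mathbb{F}_1/\mathbb{F}_0$, acting trivially
on $\lambda$ and $\mu$, is also that of
$\mathbb{F}_1(\lambda,\mu)/\mathbb{F}_0(\lambda,\mu)$.

Suppose that an element $\gamma$ of this group fixes $K$.
Comparing coefficients in \eqref{eq:K}, we see that it fixes every
$y_{jk\ell m}$. The matrix $\sa(\sfc)$ is generic over $\mathbb{F}_1$ by
Lemma \ref{lem:chart}. Lemma \ref{lem:rigid} with $\sfb=\sa(\gamma\sfc)$ and
\eqref{eq:c_chi} give $\gamma\sfc \in \{\sfc,\sfc^{\vee}\}$.
So $\gamma$ fixes all our coefficients.
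By the Galois correspondence, they belong to $\mathbb{F}_0(\lambda,\mu,K)$.
The denominators in these rational expressions are non-zero elements of
$\mathbb{F}(\lambda,\mu)$, so they vanish only on a null set of matrices.
Almost surely, $M(t)$ is outside this set for almost every $t$. \qed

\subsection{Proof of Theorem \ref{thm:memory}}
\label{sec:proof_memory}

\noindent\textit{Step 1: memory as an entropy.}
Given $X(t)$, there are $\nu(\cO(t))/2$ possible values of $K(t)$, each with
positive conditional probability. Let $\kappa(t) \in \{1,\dots,\nu_*/2\}$ be
the rank of the actual value among them in increasing order, and put
$\kappa(t)=1$ on the exceptional null event.
Up to null events, $(X(t),\kappa(t))$ generates the $\sigma$-field
\eqref{eq:sigma}. So $(X,\kappa)$ is Markov.
Conversely, $\nu(\cO(t))=\nu_*$ with positive probability by
Lemma \ref{lem:conditional}. By Theorem \ref{thm:closure} (iii), any $Y$
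making $(X,Y)$ Markov then takes at least $\nu_*/2$ values.
This proves (i), except for the lower bound on $\nu_*$.

For $U,V$ as in the definition of $\cI(t)$, the Markov property of
$(X,\kappa)$ gives
\begin{align*}
\mathrm{H}(U \mid X(t),V)
&\geq \mathrm{H}(U \mid X(t),\kappa(t),V)
=\mathrm{H}(U \mid X(t),\kappa(t)) \\
&\geq \mathrm{H}(U \mid X(t))-\mathrm{H}(\kappa(t) \mid X(t)).
\end{align*}
By Lemma \ref{lem:germ} and \eqref{eq:sigma}, the choice $U=V=\kappa(t)$ is
allowed. Hence
\[
\cI(t)=\mathrm{H}(\kappa(t) \mid X(t)) \in (0,\log_2(\nu_*/2)],
\]
which proves (ii). Since $(X(t),\kappa(t))$ leaves two possibilities for
$C(t)$, we also have
\begin{equation}
\cI(t) \geq \mathrm{H}(C(t) \mid X(t))-1.
\label{eq:IH}
\end{equation}
As $\cI(t) \leq \log_2(\nu_*/2)$, the lower bound in (i) will follow from
(iii), which we now prove.

\medskip
\noindent\textit{Step 2: expansion of the overlaps.}
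Take the initial matrix \eqref{eq:example}. Put $\eta=1/R$ and
$G=M(t)-M(0)$. The law of $G$ does not depend on $\eta$, and
\[
\eta^3M(t)=\diag(1,\dots,N)+\eta^2B+\eta^3G, \qquad
B_{jk}=(k-1)\delta_{j1}.
\]
For $G$ in a bounded set and $\eta$ small, this matrix has exactly one
eigenvalue $\lambda_j$ near each $j$. Let $\s$ be the matrix of unit
eigenvectors with $s_{jj}>0$. Both $\lambda$ and $\s$ are real analytic in
$(\eta,G)$. The path $(M(s)-M(0))_{s \leq t}$ is almost surely bounded, so
this labeling agrees with both (C) and (L) with probability tending to $1$.

Below, $\mathrm{O}(\eta^n)$ denotes $\eta^n$ times a real analytic function
of $(\eta,G)$. The perturbation is $\mathrm{O}(\eta^2)$, so first-order
perturbation theory gives
\[
\lambda_j=j+\eta^3G_{jj}+\mathrm{O}(\eta^4), \quad
s_{jj}=1+\mathrm{O}(\eta^4), \quad
s_{jk}=\frac{\eta^2B_{jk}+\eta^3G_{jk}}{k-j}+\mathrm{O}(\eta^4)
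\ \ (j \neq k).
\]
Thus $\sa=\s^{\dagger}\s=I+\sh$, where $\sh$ is Hermitian with zero diagonal
and
\[
h_{jk}=\eta^2\delta_{j1}+\eta^3\xi_{jk}+\mathrm{O}(\eta^4), \qquad
\xi_{jk}:=\frac{(G-G^{\dagger})_{jk}}{k-j}, \qquad j<k.
\]
By \eqref{eq:M}, the $\xi_{jk}$ with $j<k$ are independent, non-degenerate,
rotation-invariant complex Gaussian variables. They are independent of the
diagonal of $G$.

We insert $\sa^{-1}=I-\sh+\sh^2+\mathrm{O}(\eta^6)$ into \eqref{eq:o}.
For $k \geq 2$,
\[
\re o_{1k}=-|h_{1k}|^2+\mathrm{O}(\eta^6)
=-\eta^4-2\eta^5\re\xi_{1k}+\mathrm{O}(\eta^6).
\]
For $2 \leq j<k$ we have $(\sh^2)_{jk}=\eta^4+\mathrm{O}(\eta^5)$, and so
$o_{jk}=-|h_{jk}|^2+\eta^7\overline{\xi_{jk}}+\mathrm{O}(\eta^8)$. Hence
\[
\re o_{jk}=-\eta^6|\xi_{jk}|^2+\mathrm{O}(\eta^7), \qquad
\im o_{jk}=-\eta^7\im\xi_{jk}+\mathrm{O}(\eta^8).
\]
These $(N-1)^2$ real numbers are affine coordinates on $\cH$: the row sums
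determine first each $\im o_{k1}$ and then the diagonal.
So the vector
\[
F_{\eta}(G):=\bigg(\Big(\frac{\lambda_j-j}{\eta^3}\Big)_{j},\
\Big(-\frac{\re o_{1k}+\eta^4}{2\eta^5}\Big)_{k \geq 2},\
\Big(-\frac{\re o_{jk}}{\eta^6},\,-\frac{\im o_{jk}}{\eta^7}\Big)_{2 \leq j<k}
\bigg)
\]
coincides, with probability tending to $1$, with the image
$\widehat{X}_{\eta}$ of $X(t)$ under a deterministic affine bijection.
(Set $F_{\eta}=0$ where the perturbative labeling is undefined.)
As $\eta \to 0$, $F_{\eta}$ converges in $C^1$ on compact sets to
\[
F_0(G)=\Big((G_{jj})_j,\ (\re\xi_{1k})_{k \geq 2},\
(|\xi_{jk}|^2,\im\xi_{jk})_{2 \leq j<k}\Big).
\]

\medskip
\noindent\textit{Step 3: the hidden signs.}
Let $d=(N-1)(N-2)/2$ and
$\epsilon=(\operatorname{sgn}\re\xi_{jk})_{2 \leq j<k} \in \{\pm1\}^d$.
Each reflection $\xi_{jk} \mapsto -\overline{\xi_{jk}}$ with $2 \leq j<k$
preserves the joint law of the variables above and the value of $F_0$, and
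it changes just one sign. So $\epsilon$ is uniformly distributed and
independent of $F_0(G)$.
On each open set where $\epsilon$ is constant, $F_0$ is a submersion.
By Lemma \ref{lem:TV}, the law of $(\epsilon,F_{\eta}(G))$ converges in
total variation to that of $(\epsilon,F_0(G))$.

The signs can nevertheless be read from $C(t)$. Indeed, the vector
\[
\epsilon_{\eta}:=
\big(\operatorname{sgn}\re(a_{1j}a_{jk}a_{k1})\big)_{2 \leq j<k}
\]
depends only on the $\approx$-class of the Gram matrix of $M(t)$, and
$a_{1j}a_{jk}a_{k1}=\eta^7\xi_{jk}+\mathrm{O}(\eta^8)$.
So $\epsilon_{\eta}=\epsilon$ with probability tending to $1$.
It follows that the law of $(\epsilon_{\eta},\widehat{X}_{\eta})$ also
converges in total variation to that of $(\epsilon,F_0(G))$.

Let $\pi_{\eta}$ be the largest probability with which a function of $X(t)$
can equal $\epsilon_{\eta}$. This convergence gives
$\pi_{\eta} \to 2^{-d}$.
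The entropy of a probability vector is at least $-\log_2$ of its largest
entry, so Jensen's inequality yields
\[
\mathrm{H}(C(t) \mid X(t)) \geq \mathrm{H}(\epsilon_{\eta} \mid X(t))
\geq -\log_2\pi_{\eta} \longrightarrow d.
\]
Since $d-1=N(N-3)/2$, (iii) follows from \eqref{eq:IH}. \qed

\section{Future Problems}
\label{sec:future}

\begin{description}
\item[\rm (1)]
The bound of Theorem \ref{thm:memory} (i) holds for every initial matrix,
but it concerns the largest fibers, which may be rare.
The entropy bound (iii) is proved only for the family \eqref{eq:example}.
For $M(0)=0$ and $N \geq 4$ we have shown that $\nu(\cO(t)) \geq 4$ almost
surely and that $\cI(t)>0$. How do the typical value of $\nu$ and the memory
behave as $N \to \infty$ in this case?

\item[\rm (2)]
The limit points of $N^{-2}\log_2\nu_*$ lie in $[1/2,2]$.
Does the limit exist, and what is its value?
Does $\nu=4$ occur on a set of positive measure for every $N \geq 4$?

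\item[\rm (3)]
The proof of Theorem \ref{thm:closure} (ii) does not exhibit the rational
coefficients for $N \geq 4$. It would be useful to find explicit formulas,
and to decide whether the resulting singular SDE has solutions other than the
one given by the matrix process.
\end{description}

\end{document}
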